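# The Least Correction of a Safe Filter for Composite Barrier Functions and Line-of-Sight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter for a multi-agent system should enforce line-of-sight (LOS), collision and other constraints while changing a nominal input as little as possible. Yang, Manzie and Pu merge such constraints into one nonsmooth barrier function and propose a quadratic program (QP) for this purpose. We determine how small the change can be, relative to the least correction that satisfies the barrier inequality at the current state. Assuming strict feasibility, we compute the smallest local ratio achievable by a memoryless filter that keeps all Filippov solutions safe. The formula holds, for generic nominal inputs, at boundary states where the barrier is a read-once AND/OR formula of smooth functions with independent gradients. One filter attains it at all such states: it enforces the nearby constraints that are violated less than the active one and ignores those violated more. For one LOS link between single integrators with unbounded inputs and a static convex obstacle, the best constant is exactly $\sqrt2$. For a relay chain it can be exponential in the number of links. Finally, we exhibit a trajectory that contradicts the safety theorem stated for the QP of Yang, Manzie and Pu.

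## I. Introduction

Marine vehicles that communicate optically must stay in range, remain in view, and keep obstacles away from the line of sight (LOS) between them. A safety filter imposes these requirements by correcting the input of a navigation controller. Corrections interfere with the mission, so they should be small. For a smooth control barrier function, under the usual regularity conditions, it suffices to take the nearest input that satisfies the barrier inequality at the current state [2]. We call this the *pointwise correction*.

Yang, Manzie and Pu [1] combine the marine constraints by Boolean composition [3], [4], and encode LOS through the dual of a minimum-distance problem [5]. Their Problem 1 asks for a safe input that modifies the nominal one minimally. Their barrier has kinks where two constraints tie. It also has kinks within a single LOS constraint, for example when the link is parallel to a face of an obstacle.

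The pointwise correction is known to be unreliable at kinks. Alyaseen, Atanasov and Cortés [6, Example 4.4] show a failure with discontinuous dynamics, and Kamaldar [7, Example 1] shows one at an exact tie. Existing remedies enforce all almost-active constraints [4], [7], [8], bound the rates of dual variables [5], enforce relaxed versions of all constraints [6], [9], or smooth the barrier [10]. To our knowledge, none bounds its correction by a multiple of the pointwise one, and no sharp lower bound on that multiple is known. For continuous safe filters, and for almost-active filters with a fixed threshold, the multiple is infinite in general (Remark 1).

Our objective is to find the best multiple. We consider memoryless filters, require all Filippov solutions to be safe, and assume strict feasibility. The contributions are as follows.

- We prove a lower bound for every safe filter at the boundary states of Definition 2, which we call corners (Theorem 1).
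- We construct a safe filter that leaves the nominal input unchanged whenever the pointwise correction is zero (Theorem 2). A semi-infinite version meets the lower bound for generic nominal inputs (Theorem 3). A finite version needs at most two inequalities per LOS constraint (Proposition 2).
- For single integrators with unbounded inputs, the best constant for one link and a static convex obstacle is $\sqrt2$. We give configurations that force $\sqrt{N+1}$ for a leader with $N$ followers, and an exponential factor for a relay chain (Theorem 4).
- We show that the multiplier threshold in the QP of [1] has no effect, and give a counterexample to [1, Theorem 2] (Theorem 5).

**Notation:** $B(x,r)$ is the closed Euclidean ball, $\operatorname{co}$ is the convex hull, and $\wedge,\vee,\neg$ denote minimum, maximum and change of sign. Numbered items of [1] refer to its arXiv version.

## II. Preliminaries

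This section fixes the solution concept and the class of barriers, and recalls the QP of [1].

### A. Filters and Filippov Solutions

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal D,\quad u\in\mathcal U, \tag{1}$$
where $\mathcal D\subset\mathbb R^n$ is open, $\mathcal U\subset\mathbb R^m$ is closed and convex, and $f,g$ are continuous. A *filter* is a locally bounded map $u:\mathcal D\to\mathcal U$. Define
$$K[u](x)=\bigcap_{r>0}\ \bigcap_{S\text{ null}}\overline{\operatorname{co}}\;u\big(B(x,r)\setminus S\big).$$
The map $F=f+gK[u]$ is upper semicontinuous with nonempty compact convex values. A *solution* is an absolutely continuous curve with $\dot x\in F(x)$ almost everywhere (a.e.). Given a barrier $h$, the filter is *safe* if every solution starting in $\mathcal C=\{h\ge0\}$ stays there as long as it exists.

We use two standard theorems.

- **Convergence** [15, Theorem 1.4.1]. If $x_q\to x$ uniformly, $v_q\to v$ weakly in $L^1$, and $v_q\in F(x_q)$ a.e., then $v\in F(x)$ a.e.
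- **Fixed point** [16]. A set-valued self-map of a nonempty compact convex subset of a Banach space has a fixed point if it has nonempty convex values and a closed graph.

### B. Composite Barrier Functions

**Assumption 1.** The barrier $h$ is built with $\wedge,\vee,\neg$ from finitely many components
$$h_j(x)=\min_{z\in Z_j}\phi_j(x,z),$$
where $Z_j$ is a compact metric space and $\phi_j$, $\nabla_x\phi_j$ are continuous.

This covers $C^1$ functions and the field-of-view cones of [1], since $-\|y\|=\min_{\|z\|\le1}\langle z,y\rangle$. It covers collision and LOS constraints $d-r$ wherever the distance $d$ is positive, with $z$ labelling a pair of material points. A distance may vanish on an unused branch of an OR. If $r>0$, replacing each point-to-point distance $t\le r/2$ by $t^2/r+r/4$ restores Assumption 1 without changing $h$ near its zero set.

The function $h$ is locally Lipschitz. Let $G(x)$ be the set of limits of $\nabla h(x_q)$ along points of differentiability $x_q\to x$. The map $G$ is locally bounded, with nonempty values and a closed graph. Let
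$$\Gamma(x)=\{\sigma\nabla_x\phi_j(x,z)\mid \sigma=\pm1,\ \sigma h_j(x)=h(x),\ \phi_j(x,z)=h_j(x)\}.$$
The next lemma is a case of a known chain rule [11], [12]. We include a proof.

**Lemma 1.** *Under Assumption 1:*

*(i) $G(x)\subset\Gamma(x)$ for all $x$.*

*(ii) Along any absolutely continuous curve, for a.e. $t$,*
$$\tfrac{d}{dt}h(x(t))=\langle\xi,\dot x(t)\rangle\quad\text{for every }\xi\in G(x(t)). \tag{2}$$

*Proof.* (i) Since $\Gamma$ has a closed graph, it suffices to show $\nabla h(x)\in\Gamma(x)$ at points of differentiability. At every state, $h$ equals one of the functions $\sigma h_j$. For each direction $v$, one of them therefore agrees with $h$ at $x+tv$ for a sequence $t\downarrow0$, and hence at $x$. Danskin's formula gives
$$\sigma\langle\nabla h(x),v\rangle=\min_z\langle\nabla_x\phi_j(x,z),v\rangle,$$
where $z$ ranges over the minimizers at $x$. Each pair $(\sigma,j)$ with $\sigma h_j(x)=h(x)$ defines a closed set of directions satisfying this identity. These finitely many sets cover $\mathbb R^n$, so one has an interior point $v_0$. If $z$ attains the minimum at $v_0$, the linear function $\langle\nabla_x\phi_j(x,z)-\sigma\nabla h(x),\cdot\rangle$ has a local minimum there. It is therefore zero.

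(ii) Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. Thus, for a.e. $t$, the curve is differentiable and $h\circ x$ has the same derivative as each $\sigma h_j\circ x$ that equals it at $t$. If $z$ is a minimizer at $x(t)$, the nonnegative function $\phi_j(x(\cdot),z)-h_j(x(\cdot))$ vanishes at $t$, and so does its derivative. This proves (2) for all $\xi\in\Gamma(x(t))$. ∎

### C. The Dual-Based QP

Let $d$ be the distance between the polytopes $\{A^a(x)p\le b^a(x)\}$ and $\{A^b(x)p\le b^b(x)\}$. By [1, Assumption 1], they are bounded, their data are $C^1$, and the rows active at any point are independent. For row vectors $\lambda=(\lambda^a,\lambda^b)$, put
$$L=-\tfrac14\|\lambda^aA^a\|^2-\lambda^ab^a-\lambda^bb^b,\qquad E=\lambda^aA^a+\lambda^bA^b.$$
The maximum of $L$ subject to $E=0$ and $\lambda\ge0$ is $d^2$ [5, Lemma 4]. Fix an optimal $\lambda$.

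The QP [1, (36)] minimizes the distance from $u$ to the nominal input. For each distance constraint within $\epsilon_1$ of $h$, it requires a vector $\dot\lambda$ with
$$\dot L\ge-\alpha(h),\qquad \dot E=0,\qquad \dot\lambda_k\ge0\ \text{ whenever }\lambda_k\le\epsilon_2. \tag{3}$$
Here $\alpha$ is an extended class-$\mathcal K$ function, and derivatives are taken along $(f+gu,\dot\lambda)$. Theorem 2 of [1] asserts that this filter is safe if the QP is feasible on $\mathcal C$.

## III. Problem Statement

### A. The Cost of a Barrier Inequality

Fix $\alpha$ and a continuous nominal controller $u_r:\mathcal D\to\mathcal U$. Define
$$\ell(x,\xi,u)=\langle\xi,f(x)+g(x)u\rangle+\alpha(h(x)).$$
The *cost* of a set $\mathcal S\subset\mathbb R^n$ is
$$c(x,\mathcal S)=\min\{\|u-u_r(x)\|\mid u\in\mathcal U,\ \ell(x,\xi,u)\ge0\ \text{ for all }\xi\in\mathcal S\}.$$
The size of the pointwise correction is $\delta(x)=c(x,\nabla h(x))$, defined a.e. A constant weight in the norm can be absorbed by a linear change of input.

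**Assumption 2.** For each $x\in\mathcal D$, some $\hat u\in\mathcal U$ satisfies $\ell(x,\xi,\hat u)>0$ for all $\xi\in G(x)$.

This condition is open in $x$. If it holds on $\mathcal C$, we can shrink $\mathcal D$ to a neighborhood of $\mathcal C$ on which it holds.

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $x_q\to x$.*

*(i) If $\mathcal S\subset G(x)$ and $\sup_{\zeta\in\mathcal S_q}\operatorname{dist}(\zeta,\mathcal S)\to0$, then $\limsup c(x_q,\mathcal S_q)\le c(x,\mathcal S)$.*

*(ii) If $\zeta_q\to\xi\in G(x)$, then $c(x_q,\zeta_q)\to c(x,\xi)$.*

*Proof.* Let $v$ attain $c(x,\mathcal S)$. For $t\in(0,1]$, the input $(1-t)v+t\hat u$ satisfies the inequalities of $\mathcal S$ with a uniform positive margin. It is therefore feasible for $(x_q,\mathcal S_q)$ when $q$ is large. Letting $t\to0$ proves (i). In (ii), the minimizers are bounded by (i), and their limit points are feasible for $(x,\xi)$. This gives the opposite inequality. ∎

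### B. Objective

**Definition 1.** The *ratio* $\rho_u(\bar x)$ of a filter at $\bar x$ is the infimum of the numbers $\rho\ge0$ such that
$$\|u(x)-u_r(x)\|\le\rho\,\delta(x)\quad\text{for a.e. }x\text{ near }\bar x. \tag{4}$$
It is infinite if there is no such number.

We use a full neighborhood because the Filippov velocities at a boundary state depend on the filter on both sides of the boundary.

**Definition 2.** A state $\bar x$ is a *corner* if, near $\bar x$, $h=\mathcal B(\psi_1,\dots,\psi_k)$, where:

- $\mathcal B$ is a read-once formula of binary $\wedge$ and $\vee$ gates, meaning that each $\psi_j$ occurs exactly once;
- the $\psi_j$ are $C^1$, vanish at $\bar x$, and have linearly independent gradients $\xi_j=\nabla\psi_j(\bar x)$.

The corner is *violated* if $\ell(\bar x,\xi_j,u_r(\bar x))<0$ for some $j$. It is *generic* if none of these $k$ numbers is zero.

The $\psi_j$ need not be components of $h$. A single LOS constraint can supply two of them. At a violated corner, write $c_j=c(\bar x,\xi_j)$ and $c_J=c(\bar x,\{\xi_j\}_{j\in J})$, and define
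$$\rho^\star(\bar x)=\max_J\ \frac{c_J}{\max_{j\in J}c_j}. \tag{5}$$
The maximum runs over the sets $J\subset\{1,\dots,k\}$ with positive denominator. This is an error-bound constant of the type introduced by Hoffman [13].

**Problem 1.** Find the least ratio of a safe filter at a generic violated corner, and a filter that attains it.

## IV. Main Results

We show that the answer is (5), whatever the gates of $\mathcal B$ are. Assumptions 1 and 2 hold throughout this section.

### A. A Lower Bound for All Safe Filters

**Lemma 3.** *Let $\bar x$ be a corner and $J$ a nonempty set of indices. There are corners $x_\tau\to\bar x$, as $\tau\downarrow0$, whose defining functions are exactly the $\psi_j$ with $j\in J$. Moreover, $G(\bar x)=\{\xi_1,\dots,\xi_k\}$.*

*Proof.* Complete $\psi_1,\dots,\psi_k$ to $C^1$ coordinates centered at $\bar x$, and set the additional coordinates to zero. Set $\psi_j=0$ for $j\in J$. In each maximal subformula without a leaf in $J$, give all leaves the value $\tau$ if it feeds an $\wedge$ gate, and $-\tau$ if it feeds an $\vee$ gate. This defines $x_\tau$.

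By induction, every subformula containing a leaf in $J$ has value zero at $x_\tau$. The maximal subformulas above can therefore be deleted near $x_\tau$, which proves the first claim. Taking $J=\{j\}$ gives $\xi_j\in G(\bar x)$. Lemma 1(i), applied to the $\psi_j$, gives the reverse inclusion. ∎

The next lemma is immediate when all gates are $\wedge$. For $\vee$ gates we use a topological shooting argument in the tradition of Ważewski.

**Lemma 4.** *If $u$ is safe and $\bar x$ is a corner, some $v\in K[u](\bar x)$ satisfies $\ell(\bar x,\xi_j,v)\ge0$ for all $j$.*

*Proof.* Let $O$ be the set of $\vee$ gates. For $\gamma\in O$, let $\Delta_\gamma(x)$ be the left input of $\gamma$ minus its right input. The map $\Delta=(\Delta_\gamma)_{\gamma\in O}$ is Lipschitz near $\bar x$.

Given a small $a\in\mathbb R^O$, assign values from the root downward, starting with $0$. An $\wedge$ gate passes its value to both inputs. An $\vee$ gate $\gamma$ with value $y$ passes $y-\max(0,-a_\gamma)$ to the left and $y-\max(0,a_\gamma)$ to the right. In the coordinates of Lemma 3, the leaf values define a state $X(a)$. The map $X$ is continuous, $X(0)=\bar x$, and
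$$h(X(a))=0,\qquad \Delta(X(a))=a,\qquad \psi_j(X(a))\le0\ \text{ for all }j. \tag{6}$$

Let $V$ bound $F$ on a small ball $B(\bar x,R)$. Let $\mathcal X$ be the compact convex set of $V$-Lipschitz curves $[0,T]\to B(\bar x,R)$. For $x\in\mathcal X$, put $a(x)=\Delta(x(0))-\Delta(x(T))$, and let $\Phi(x)$ consist of the curves
$$t\mapsto X(a(x))+\int_0^t w(s)\,ds,\qquad w\text{ measurable},\quad w(s)\in F(x(s))\text{ a.e.}$$
Since $a(x)=O(T)$ uniformly, $\Phi$ maps $\mathcal X$ into itself for small $T$. Its values are convex, and they are nonempty by measurable selection. Its graph is closed by weak compactness and the convergence theorem. Hence $\Phi$ has a fixed point $x$.

This curve is a solution with $x(0)=X(a(x))$. By (6), $\Delta(x(0))=a(x)$, so $\Delta(x(T))=0$. Every $\vee$ gate is thus tied at time $T$, and every leaf is then at least as large as the root. Safety and (6) give
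$$\psi_j(x(T))\ge h(x(T))\ge0\ge\psi_j(x(0))\quad\text{for all }j.$$
As $T\to0$, these solutions shrink to $\bar x$. By upper semicontinuity and convexity, their mean velocities $(x(T)-x(0))/T$ have a limit point $f(\bar x)+g(\bar x)v$ with $v\in K[u](\bar x)$. Since $\psi_j$ is $C^1$, its inner product with $\xi_j$ is nonnegative. ∎

**Theorem 1.** *At a violated corner $\bar x$, every safe filter satisfies $\rho_u(\bar x)\ge\rho^\star(\bar x)$.*

*Proof.* Suppose (4) holds. Fix $J$ and $\eta>0$, and take $x_\tau$ from Lemma 3. Near $x_\tau$, the gradient of $h$ is a.e. one of the $\nabla\psi_j$ with $j\in J$. For small $\tau$, Lemma 2(ii) therefore gives $\delta\le\max_{j\in J}c_j+\eta$ a.e. near $x_\tau$. By (4),
$$K[u](x_\tau)\subset\mathcal U\cap B\Big(u_r(x_\tau),\ \rho\big(\max_{j\in J}c_j+\eta\big)\Big).$$
By Lemma 4, this set contains an input $v_\tau$ with $\ell(x_\tau,\nabla\psi_j(x_\tau),v_\tau)\ge0$ for all $j\in J$. Any limit point of $v_\tau$ is feasible in the definition of $c_J$. Thus $c_J\le\rho(\max_{j\in J}c_j+\eta)$, and we let $\eta\to0$. ∎

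**Remark 1.** Suppose $u_r(\bar x)$ strictly satisfies the inequality of $\xi_1$ and violates that of $\xi_2$. By Lemma 3, $\delta=0$ on open sets accumulating at $\bar x$. A filter enforcing all almost-active $\psi_j$ with a fixed threshold changes $u_r$ on those sets, so its ratio is infinite. A continuous filter with finite ratio would have $K[u](\bar x)=\{u_r(\bar x)\}$, so by Lemma 4 it is unsafe.

### B. Safe Control Design through an Ordered QP

By (2), safety requires only one common element of $G(x)$ whose inequality is respected by all nearby inputs. We choose the element of least cost, because the pointwise corrections at nearby states are, in the limit, at least that large.

Fix any selection $\xi(x)\in G(x)$ that equals $\nabla h(x)$ where the gradient exists. Extend $\delta$ to all states by $\delta(x)=c(x,\xi(x))$.

**Definition 3.** A *list* consists of a continuous function $\epsilon:\mathcal D\to[0,\infty)$, positive where $h\ne0$, and locally uniformly bounded sets $\mathcal G(x)\supset G(x)$ with the following properties.

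- **(L1)** If $x_q\to x$ and $h(x)\ne0$, each $\xi\in G(x)$ is the limit of a sequence $\zeta_q\in\mathcal G(x_q)$.
- **(L2)** Each state has a neighborhood, an input $\hat u\in\mathcal U$ and a number $\beta>0$ such that $\ell(x,\zeta,\hat u)\ge\beta$ for all $x$ in the neighborhood and all $\zeta\in\mathcal G(x)$.

The list is *tight* at a corner $\bar x$ if every limit of vectors $\zeta_q\in\mathcal G(x_q)$ with $x_q\to\bar x$ belongs to $G(\bar x)$.

Property (L1) is the almost-active principle of [4]. Our change is to discard the expensive entries. The *ordered QP* is
$$\begin{aligned}u^\star(x)&=\operatorname*{argmin}_{u\in\mathcal U}\|u-u_r(x)\|^2\quad\text{s.t. }\ \ell(x,\zeta,u)\ge0\ \text{ for all }\zeta\in\mathcal E(x),\\ \mathcal E(x)&=\{\zeta\in\mathcal G(x)\mid c(x,\zeta)\le(1+\epsilon(x))\,\delta(x)\}.\end{aligned}\tag{7}$$
Its correction never exceeds that of the QP enforcing the whole list.

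**Theorem 2.** *For every list, $u^\star$ is a filter with the following properties.*

*(a) Near each state, $\|u^\star-u_r\|\le C\delta$ for some constant $C$. In particular, $u^\star=u_r$ wherever $\delta=0$.*

*(b) Every solution satisfies $\dot h\ge-\alpha(h)$ a.e., so $u^\star$ is safe.*

*(c) If the list is tight at a generic violated corner $\bar x$, then $\rho_{u^\star}(\bar x)\le(1+\epsilon(\bar x))\rho^\star(\bar x)$.*

*Proof.* By (L2), the input $\hat u$ is locally feasible in (7). Hence $u^\star$ is well defined and locally bounded.

(a) Locally, $\|g^\top\zeta\|\le C_0$ for all entries of the list. Put $\theta=(1+\epsilon)\delta$. Each $\zeta\in\mathcal E(x)$ satisfies $\ell(x,\zeta,u_r)\ge-C_0\theta$. Therefore $u_r+t(\hat u-u_r)$ is feasible for $t=C_0\theta/(C_0\theta+\beta)$, and
$$\|u^\star-u_r\|\le\frac{C_0\theta}{\beta}\|\hat u-u_r\|.$$

(b) Fix $x$ with $h(x)\ne0$. By Lemma 2(ii), $c(x,\cdot)$ attains its minimum on $G(x)$, say at $\xi_{\min}$. We claim that
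$$\ell(x,\xi_{\min},v)\ge0\quad\text{whenever }x_q\to x\text{ and }u^\star(x_q)\to v. \tag{8}$$
Pass to a subsequence with $\xi(x_q)\to\xi'\in G(x)$. Then $\delta(x_q)\to c(x,\xi')\ge c(x,\xi_{\min})$.

If $c(x,\xi')=0$, part (a) gives $v=u_r(x)$. Also $c(x,\xi_{\min})=0$, which is (8).

If $c(x,\xi')>0$, use (L1) to choose $\zeta_q\in\mathcal G(x_q)$ with $\zeta_q\to\xi_{\min}$. Then
$$\lim c(x_q,\zeta_q)=c(x,\xi_{\min})<(1+\epsilon(x))\,c(x,\xi')=\lim\,(1+\epsilon(x_q))\,\delta(x_q).$$
Thus $\zeta_q\in\mathcal E(x_q)$ for large $q$. Passing to the limit in $\ell(x_q,\zeta_q,u^\star(x_q))\ge0$ proves (8).

The vector $\xi_{\min}$ does not depend on the sequence, and (8) is affine in $v$. Hence the inequality holds on all of $K[u^\star](x)$. Applying (2) with $\xi_{\min}$ gives $\dot h\ge-\alpha(h)$ at a.e. time with $h\ne0$. At a.e. time with $h=0$ we have $\dot h=0$. In particular, $h$ increases whenever it is negative, so no solution leaves $\mathcal C$.

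(c) By (a), it suffices to consider sequences $x_q\to\bar x$ with $\delta(x_q)>0$. Pass to a subsequence with $\xi(x_q)\to\xi_i$. Then $\ell(\bar x,\xi_i,u_r(\bar x))\le0$, and genericity makes this inequality strict. Hence $\delta(x_q)\to c_i>0$.

Let $J=\{j\mid c_j\le(1+\epsilon(\bar x))c_i\}$. By tightness and Lemma 2(ii), every limit of entries of $\mathcal E(x_q)$ is some $\xi_j$ with $j\in J$. Lemma 2(i) now gives
$$\limsup\frac{\|u^\star(x_q)-u_r(x_q)\|}{\delta(x_q)}\le\frac{c_J}{c_i}\le(1+\epsilon(\bar x))\rho^\star(\bar x).\qquad∎$$

**Theorem 3.** *There is a list, independent of $u_r$, whose ordered QP is safe and has ratio exactly $\rho^\star(\bar x)$ at every generic violated corner. Thus $\rho^\star(\bar x)$ is the least ratio in Problem 1.*

*Proof.* By Assumption 2 and upper semicontinuity of $G$, each $y\in\mathcal D$ has $r_y\in(0,1]$, $\hat u_y\in\mathcal U$ and $\beta_y>0$ such that $B(y,r_y)\subset\mathcal D$ and
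$$\ell(x,\zeta,\hat u_y)\ge\beta_y\quad\text{for all }x,x'\in B(y,r_y),\ \zeta\in G(x').$$
The function $\epsilon_0(x)=\frac12\sup_y(r_y-\|x-y\|)$ is positive and continuous. Set
$$\epsilon=\min(\epsilon_0,|h|),\qquad \mathcal G(x)=\bigcup_{x'\in B(x,\epsilon(x))}G(x').$$
For each $x$, some $y$ satisfies $\|x-y\|+\epsilon_0(x)<r_y$, and this inequality persists near $x$. This gives (L2) and local boundedness. If $x_q\to x$ and $h(x)\ne0$, then $G(x)\subset\mathcal G(x_q)$ for large $q$, which gives (L1).

At a corner we have $\epsilon(\bar x)=0$, so the list is tight because $G$ has a closed graph. Theorems 1 and 2 complete the proof. ∎

**Remark 2.** No null set is removed in (8). Part (b) of Theorem 2 therefore also holds for Krasovskii solutions. These include the limits of sample-and-hold trajectories as the sampling period and measurement error tend to zero.

### C. The Worst Nominal Input

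**Proposition 1.** *Let $\bar x$ be a corner with $f(\bar x)=0$, and suppose $B(0,R)\subset\mathcal U$ for some $R>0$. Put $\hat\xi_j=g(\bar x)^\top\xi_j/\|g(\bar x)^\top\xi_j\|$. The maximum of $\rho^\star(\bar x)$ over violating values $u_r(\bar x)\in B(0,R)$ is*
$$\kappa=\frac1{\operatorname{dist}\big(0,\operatorname{co}\{\hat\xi_1,\dots,\hat\xi_k\}\big)}, \tag{9}$$
*and it is attained at a generic value.*

The number $1/\kappa$ is Goffin's condition measure for linear inequalities [14].

*Proof.* By Assumption 2, the $\hat\xi_j$ are defined and the least-norm point $y$ of their convex hull is nonzero. Projection onto a closed convex cone does not increase the norm, so $\mathcal U$ does not affect the costs.

Put $e=y/\|y\|^2$. Then $\|e\|=\kappa$ and $\langle\hat\xi_j,e\rangle\ge1$ for all $j$. The vector $u_r+\theta e$ satisfies every inequality with $c_j\le\theta$, so $\rho^\star\le\kappa$.

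Now take $u_r(\bar x)=-te$ with small $t>0$, which is generic. Let $J$ be the support of a convex combination representing $y$. For $j\in J$ we have $\langle\hat\xi_j,e\rangle=1$, so $c_j=t$. Every input feasible for $J$ satisfies $\langle y,u\rangle\ge0$, so $c_J\ge t\kappa$. ∎

## V. Application to Line-of-Sight Constraints

### A. A Finite Encoding

The list in Theorem 3 is usually infinite. We now give a list for which (7) has finitely many barrier inequalities. Fix $\epsilon$ as in Definition 3, and suppose $h$ uses only $\wedge$ and $\vee$. Suppose also that, wherever $|h_j-h|\le\epsilon$, the component $h_j$ is locally of one of two types.

- It is $C^1$. It then contributes $\nabla h_j$ to $\mathcal G(x)$.
- It is $d-r$, where $d>0$ is the distance from a rigid polytope or nondegenerate LOS segment $P^a$ to a rigid polytope $P^b$, both placed by $C^1$ functions of $x$.

For the second type, let $d\nu$ be the least-norm point of $P^a-P^b$. The unit vector $\nu$ is continuous in $x$. Let $v^b(p)$ be the rigid velocity field of $P^b$, and $v^a(p)$ the velocity of the material point $p\in P^a$. On a link from $p^1$ to $p^2$, the latter is $(1-s)\dot p^1+s\dot p^2$ at $p=(1-s)p^1+sp^2$. Define $\zeta(x,p)$ by
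$$\langle\zeta(x,p),\dot x\rangle=\langle\nu,v^a(p)-v^b(p)\rangle.$$
This vector is affine in $p$. The component contributes $\zeta(x,W)$ to $\mathcal G(x)$, where
$$W=P^a\cap\big(P^b+d\nu+[-\epsilon,\epsilon]^3\big).$$

**Proposition 2.** *If these sets satisfy (L2), they form a list. Its ordered QP has finitely many barrier inequalities, at most two for each LOS component.*

*Proof.* Rigid motion gives $\langle\nu,v^b(p)\rangle=\langle\nu,v^b(p-d\nu)\rangle$. So when $p$ is a closest point, $\zeta(x,p)$ is the gradient of the distance between the corresponding material points. Lemma 1(i) gives $G\subset\mathcal G$. If $\epsilon(x)>0$, the component remains within $\epsilon$ of $h$ at nearby states, and that material point remains in $W$. This proves (L1).

For $\theta\ge0$, the condition $c(x,\zeta)>\theta$ says that $\ell(x,\zeta,u)<0$ on the compact set $\mathcal U\cap B(u_r,\theta)$. It defines an open convex set of vectors $\zeta$. The retained points therefore form a set $W\setminus Q$, with $Q$ open and convex.

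We now use the edge argument of reverse convex programming [17]. By separation, a retained point in a face of dimension at least two lies on a line in that face's affine hull that misses $Q$. It is thus a convex combination of retained points in lower-dimensional faces. By induction, it suffices to enforce the two extreme retained points on each edge of $W$. For an LOS component, $W$ is a segment or a point. ∎

This encoding needs no polytope around the link, so it does not have to exclude vertical links as [1] does. Parts (a) and (b) of Theorem 2 apply to it, and part (c) applies wherever it is tight.

### B. Values of the Ratio

**Theorem 4.** *Let the agents satisfy $\dot p^i=u^i\in\mathbb R^3$, with static obstacles and an LOS margin $r>0$.*

*(a) For one link and one compact convex obstacle, let $h=d-r$ on $\mathcal D=\{d>0\}$. The filter*
$$u^i=u^i_r+\max\{0,-\ell(x,\xi(x),u_r)\}\,\nu,\qquad i=1,2, \tag{10}$$
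*is safe and satisfies $\|u-u_r\|\le\sqrt2\,\delta$ everywhere. For some box and some constant nominal input, no safe filter satisfies this bound with a smaller constant.*

*(b) If at least one of $N$ followers must keep LOS to a leader, there is a corner and a nominal input for which the least ratio is $\sqrt{N+1}$.*

*(c) If all $2M$ links of a relay chain must be kept, there is a corner with $2M$ ball obstacles and a nominal input for which every safe filter has ratio at least $\sqrt{10}\,(2^M-1)$.*

*Proof.* (a) By Lemma 1(i), every $\xi\in G(x)$ has the form $((1-s)\nu,s\nu)$ with $s\in[0,1]$. Thus $\|\xi\|\le1$ and $\langle\xi,(\nu,\nu)\rangle=1$. If $\omega$ is the maximum in (10), then $\delta=\omega/\|\xi(x)\|\ge\omega$, while $\|u-u_r\|=\sqrt2\,\omega$.

Let $\xi_0$ maximize $\ell(x,\cdot,u_r(x))$ on $G(x)$. Every limit of (10) at $x$ is $u_r+\omega'(\nu,\nu)$ with $\omega'\ge-\ell(x,\xi_0,u_r)$. Hence (8) holds with $\xi_0$, and safety follows as in Theorem 2.

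For the lower bounds, we exhibit corners and apply Proposition 1. Assumption 2 holds near each of them, because the gradients are independent and the system is fully actuated.

Place both agents at height $r$ above the top face of a wide box, and let $z_i$ denote their heights. Locally $h=(z_1-r)\wedge(z_2-r)$. The gradients are orthonormal, so $\kappa=\sqrt2$.

(b) Place the leader, indexed by $0$, and all followers in the same way. Locally
$$h=\bigvee_{i=1}^N\big((z_0-r)\wedge(z_i-r)\big)=(z_0-r)\wedge\bigvee_{i=1}^N(z_i-r).$$
The last formula is read-once with $N+1$ orthonormal gradients, so $\kappa=\sqrt{N+1}$. Theorem 3 gives attainment.

(c) Place agents $0,\dots,2M$ in order on a line. Put ball $j$ at distance $r$ from link $j$, on alternating sides within one plane. Its closest point on the link has parameter $s_j=2/3$ for $j\le M$ and $s_j=1/3$ for $j>M$. All other link-to-ball distances exceed $r$.

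Let $e_i$ be the lateral coordinate vector of agent $i$. The active gradients are
$$\xi_j=(-1)^j\big((1-s_j)e_{j-1}+s_je_j\big).$$
They are independent and have norm $\sqrt5/3$. With weights $\mu=(1,2,\dots,2^{M-1},2^{M-1},\dots,2,1)$, all interior terms cancel:
$$\sum_j\mu_j\xi_j=\tfrac13(e_{2M}-e_0).$$
The weights sum to $2(2^M-1)$, so (9) gives $\kappa\ge\sqrt{10}\,(2^M-1)$. ∎

By Proposition 1, the lower bounds also hold for any closed convex input set with $0$ in its interior.

### C. An Unsafe Trajectory of the Dual-Based QP

The threshold $\epsilon_2$ in (3) is meant to guard against kinks of the distance. For $\epsilon_2=0$, the next lemma is essentially [5, Lemma 5]. We show that a positive threshold changes nothing.

**Lemma 5.** *In the setting of Section II-C, let $d$ be positive and differentiable at $x$. For every $\epsilon_2\ge0$, system (3) has a solution $\dot\lambda$ if and only if*
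$$\langle\nabla(d^2),f+gu\rangle\ge-\alpha(h).$$

*Proof.* Let $w=p-p'$ be the common difference of the closest pairs $(p,p')$. The optimality conditions give $\lambda^aA^a=-2w^\top$ and $\lambda^bA^b=2w^\top$. For $z\in\mathbb R^3$, put
$$e(z)=\big(A^a(z+w)-b^a,\ A^bz-b^b\big).$$
Direct differentiation gives $\dot L+\dot Ez=\dot\lambda\,e(z)+\lambda\,\dot e(z)$, where $z$ and $w$ are held fixed in $\dot e$.

Maximize $\dot L$ subject to the last two conditions of (3). The dual linear program minimizes $\lambda\dot e(z)$ subject to $e(z)\le0$ and to $e_k(z)=0$ whenever $\lambda_k>\epsilon_2$. Now $e(z)\le0$ says exactly that $(z+w,z)$ is a closest pair. Complementary slackness then gives $e_k(z)=0$ whenever $\lambda_k>0$. The dual feasible set is therefore the nonempty compact set of closest pairs, whatever $\epsilon_2$ is.

By independence of the active rows, each closest pair extends to a $C^1$ feasible pair $(p,p')$ at nearby states, with the same active rows. Differentiating those rows gives $\lambda\dot e(z)=2w^\top(\dot p-\dot p')$. This is the derivative of $\|p-p'\|^2$, which touches $d^2$ from above at $x$. It therefore equals $\langle\nabla(d^2),f+gu\rangle$. Strong duality finishes the proof. ∎

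Suppose a single LOS constraint $h=d-r$ is almost active. By Lemma 5, the QP imposes $\dot d\ge-a(d)$ a.e., with $a(d)=\alpha(d-r)/(2d)$. The text of [1] treats $\dot L$ as the rate of the unsquared distance, which would give $a(d)=\alpha(d-r)$. The following example covers both readings.

**Theorem 5.** *For every $\epsilon_2>0$, there is an instance satisfying the hypotheses of [1, Theorem 2] in which a Filippov solution starts in the interior of the safe set and leaves it.*

*Proof.* Use the kinematic model and parameters of the simulation in [1]: input components in $[-0.2,0.2]$, identity weight, $\alpha(s)=0.2s$ and $\epsilon_1=0.01$. Take $r=0.2$ and the obstacle
$$[-1.5,1.5]\times[-1,1]\times[-0.5,0].$$
Place the leader at $(3,0,z_1)$ and one follower at $(-3,0,z_2)$, both with zero pitch and yaw. Initially $z_1=z_2=0.5$. The goals have the same horizontal positions and attitudes, and height $-2$. The nominal input is the proportional controller clipped to $\mathcal U$. Along the trajectory below, it commands vertical speed $-0.2$ for each agent and nothing else.

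Let $h$ be the conjunction of the LOS, range and regularity constraints of [1], on the states with a nonvertical link and small pitch and yaw. The assumptions of [1] hold, and $u=0$, $\dot\lambda=0$ is feasible on $\mathcal C$. Only the LOS constraint is almost active along the trajectory.

The tetrahedron that [1] places around the link has the link as an edge, and lies in the wedge $z\ge|y|$ of the link frame. Near a state with $z_1=z_2=z>0$, its closest points to the box therefore lie on the link. Thus $h=\psi_1\wedge\psi_2$, where $\psi_1+r$ and $\psi_2+r$ are the distances from the link to the top edges at first coordinate $1.5$ and $-1.5$. At the symmetric state, their gradients in $(z_1,z_2)$ are $(\frac34,\frac14)$ and $(\frac14,\frac34)$, with all other entries zero.

By Lemma 5, off the surface $z_1=z_2$ the QP projects the nominal input onto a single half-space within $\mathcal U$. The two limiting vertical velocities are
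$$-0.2\,(1,1)+(0.2-a)\big(\tfrac65,\tfrac25\big)\qquad\text{and}\qquad-0.2\,(1,1)+(0.2-a)\big(\tfrac25,\tfrac65\big).$$
They respect the input bounds for $-0.05\le a\le0.06$, which covers the whole trajectory. Both point toward the surface, so it is an attracting sliding surface. Their mean is tangent to it and gives the Filippov solution
$$\dot z=-0.04-0.8\,a(z). \tag{11}$$
While $z\ge r$ we have $a(z)\ge0$, so $\dot z\le-0.04$. The solution crosses $h=0$ within $7.5$ seconds. ∎

With $a(d)=\alpha(d-r)/(2d)$, the clearance in (11) tends to $2r/3$. With $a(d)=\alpha(d-r)$, the link touches the box at $t=(\ln11)/0.16\approx15$ seconds.

**Remark 3.** The proof in [1] evaluates the limiting gradient and the limiting velocity along the same sequence, in its equation (55). The sufficient condition it invokes also involves limits along different sequences. The earlier QP of [5] includes a bound $|\dot\lambda|\le M$, which [1] omits. Lemma 5 and Theorem 5 do not apply to that QP.

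## VI. Conclusion

Under strict feasibility, the least correction ratio of a memoryless Filippov-safe filter at a generic violated corner is the error-bound constant (5). The ordered QP attains it by dropping the nearby constraints that cost more than the active one. For one link between single integrators with unbounded inputs and a static convex obstacle, the sharp constant is $\sqrt2$. The QP of [1] applies only the pointwise correction to such a link and can leave the safe set.

Two cases remain open. We have not determined the least ratio when the active gradients are dependent or the local formula is not read-once, although Theorem 2 shows that it is finite. The lower bound at $\vee$ gates also relies on all Filippov solutions being safe, so it does not cover filters with hysteresis.
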